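# Hardness of local differentiability for network equilibrium arc flows without the positivity condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Equilibrium arc flows are continuously differentiable in cost and demand parameters if separable costs are smooth with positive slopes and some equilibrium uses every minimum-cost path. It is shown that this positivity condition cannot be relaxed to a necessary and sufficient condition testable in polynomial time, unless P = NP. For increasing separable polynomial costs with nonnegative coefficients, and linear perturbations, deciding whether the arc flows are continuously differentiable near the unperturbed state is complete for the universal theory of the reals. Hardness holds for each fixed nonlinear congestion polynomial, in acyclic networks with one origin–destination pair, a known equilibrium, one unused arc, and tolls on selected arcs. The problem remains coNP-hard with two tolls. For affine costs it is solvable in polynomial time, but differentiability of a single arc flow, or of the origin–destination cost, is coNP-complete with two tolls.

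## 1. Introduction

Gradient methods for the sensitivity analysis of network equilibria (Tobin and Friesz, 1988; Cho et al., 2000) need a guarantee that the gradients exist, since equilibrium flows can have kinks (Hall, 1978). The Differentiation Theorem of Cho et al. (2000) gives continuous differentiability on a whole neighborhood of the unperturbed state. Its essential hypothesis is that some equilibrium uses all minimum-cost paths, and its authors suggested that general results on variational inequalities should cover the remaining cases. Directional derivatives are indeed available without positivity (Qiu and Magnanti, 1989), and differentiability of the entire solution at a given point has been characterized (Kyparisis, 1990; Patriksson, 2004). However, these results give no efficient test for differentiability on a neighborhood, or for differentiability of one quantity such as the origin–destination cost.

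Our objective is to show that no such tests exist unless P = NP. The central result (Theorem 4.2) is that, for polynomial costs, the conclusion of the Differentiation Theorem is complete for the class $\forall\mathbb R\supseteq\mathrm{coNP}$. It is hard for tolls with one origin–destination pair, and for perturbations of the whole trip table with many pairs. All the hard instances are differentiable at the unperturbed point. Hardness would be unsurprising if arbitrary polynomials in the parameters could be written into the costs. Here each parameter is simply added to one cost or one demand, and all arcs share one congestion function. For affine costs we show that the difficulty moves from the whole flow vector to its individual components, and begins at exactly two parameters (Theorem 4.3).

We know of no earlier complexity lower bounds for these questions. The closest results are the following. Disser and Skutella (2019) proved it NP-hard to decide whether a parametric minimum-cost flow ever uses a given arc, and Klimm and Warode (2022) exhibited parametric flows with exponentially many breakpoints. Both concern large ranges of a parameter. Bolte et al. (2023) proved it NP-hard to find two distinct subgradients of a rectified neural network at a point. In that setting signals travel only forward, whereas each part of a traffic network acts back on the rest. Our constructions control this feedback.

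## 2. Equilibrium network flow problems

Consider a directed network with arc set $A$ (parallel arcs are allowed) and origin–destination pairs $w\in W$ with demands $T_w>0$. All paths are available. Each arc has a positive, continuous, strictly increasing cost $c_a(f_a)$. The equilibrium arc-flow vector $f$ exists and is unique. It is characterized by the existence of flows $x^w\ge0$ of value $T_w$ between the ends of $w$, and node potentials $\pi^w$, such that

$$f=\sum_w x^w,\qquad \pi^w(j)-\pi^w(i)\le c_a(f_a)\ \text{ for all }a=(i,j),\ \text{ with equality if }x^w_a>0. \tag{1}$$

The minimum path cost $c_w$ is the difference of $\pi^w$ between the ends of $w$. Throughout, $\|\cdot\|$ is the maximum norm. We shall use the following form of the Implicit Function Theorem.

**Lemma 2.1.** *Let $S$ be a nonempty node set in a connected network, and let $F$ be analytic near $0$ with $F(0)=1$ and $F'(0)>0$. Put $f_a=F(p(j)-p(i)+\theta_a)$ for $a=(i,j)$. Prescribe $\theta$, the values of $p$ on $S$, and the net inflow at each node outside $S$. If these data are near those given by $p=0$, $\theta=0$, there is exactly one solution $p$ near $0$, and it is analytic in the data.*

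**Proof.** The Jacobian is $F'(0)$ times the Laplacian of the underlying undirected graph, with the rows and columns of $S$ removed. This matrix is positive definite. $\square$

## 3. Perturbation systems

A *congestion function* is a nonzero polynomial $\varphi$ with nonnegative rational coefficients and $\varphi(0)=0$, specified by listing all its coefficients.

**Definition 3.1.** A *polynomial perturbation system* is a network with costs and demands

$$c_a(f_a,\varepsilon)=t_a+\varphi_a(f_a)+(B\varepsilon)_a,\qquad T(\varepsilon)=T^0+E\varepsilon,\qquad \varepsilon\in\mathbb R^k,$$

where all data are rational, $t_a>0$, $T^0>0$, and each $\varphi_a$ is a congestion function. It is *affine* if every $\varphi_a$ is linear. It is a *toll system* if $E=0$ and each $\varepsilon_j$ is added to the cost of a single arc. It is a *demand system* if $B=0$ and $E=I$.

Fix a rational $r_0>0$ of polynomial size such that costs and demands are positive for $\|\varepsilon\|\le2r_0$. There the equilibrium $f(\varepsilon)$ is unique and continuous (Cho et al., 2000, Theorem 3.1). The monotonicity and existence conditions C1 and C3 of that paper hold automatically. Its other two conditions are:

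**C2.** Some equilibrium path-flow vector at $\varepsilon=0$ is positive on all minimum-cost paths.

**C4.** The Jacobian of the costs with respect to flows is positive definite at $f(0)$.

The Differentiation Theorem states that together they imply

**(S)** $f$ is continuously differentiable on some neighborhood of $0$.

### 3.1. An upper bound

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences over the reals. Their complements form $\forall\mathbb R$, and $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\mathrm{PSPACE}$. We use two known facts.

**F1** (Abrahamsen et al., 2022). It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $X_i=1$, $X_i+X_j=X_l$ and $X_iX_j=1$ has a solution in $[1/2,2]^n$.

**F2** (quantifier elimination, Basu et al., 2006, Theorem 14.16, with Cauchy's root bound). There is a polynomial $\nu(L)$ with the following property. Suppose a subset of $\mathbb R$ is defined by a prenex formula of length $L$, with integer coefficients, degrees at most $L$, and at most three quantifier blocks. Then its nonzero boundary points exceed $2^{-2^{\nu(L)}}$ in absolute value.

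The next proof replaces quantifiers over small numbers by repeated squaring. For this technique see Bürgisser and Cucker (2009) and Schaefer and Štefankovič (2024).

**Lemma 3.1.** *Deciding (S) for polynomial perturbation systems is in $\forall\mathbb R$.*

**Proof.** Let $\Phi(r,\eta,\delta)$ assert that

$$\left\|\frac{f(\varepsilon+ue_j)-f(\varepsilon)}u-\frac{f(\varepsilon'+u'e_j)-f(\varepsilon')}{u'}\right\|\le\eta$$

for all $j$, whenever $\|\varepsilon\|,\|\varepsilon'\|\le r$, $\|\varepsilon-\varepsilon'\|\le\delta$ and $0<|u|,|u'|\le\delta$. By (1), this is a universal formula of polynomial length. Property (S) is equivalent to

$$\exists r\in(0,r_0)\ \ \forall\eta>0\ \ \exists\delta\in(0,r):\ \Phi(r,\eta,\delta). \tag{2}$$

Indeed, (S) gives (2) by uniform continuity of the partial derivatives. Conversely, (2) with $\varepsilon=\varepsilon'$ shows that the partial derivatives exist, and letting $u,u'\to0$ shows that they are continuous.

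The successful values of $r$ form an interval with left endpoint $0$, possibly empty. By F2 it is nonempty iff it contains $2^{-2^\nu}$, for a suitable polynomially bounded $\nu$. Substitute this number for $r$, defining it from $1/2$ by $\nu$ squaring equations in new variables of the innermost universal block. The unsuccessful values of $\eta$ now form an interval of the same kind, so $\eta$ can be replaced in the same way. The same is then true of the successful values of $\delta$. What remains is a universal sentence of polynomial length. $\square$

### 3.2. Circuits

Let $\rho(u)$ denote either $u^2$ or $|u|$, applied to vectors componentwise.

**Definition 3.2.** A *$\rho$-circuit* of depth $D\ge1$ is a recursion

$$z^0=\varepsilon,\qquad z^\ell=M_\ell\,\rho(z^{\ell-1})\quad(1\le\ell\le D),$$

with integer matrices written in unary and a scalar output $\Psi(\varepsilon)=z^D$. The coordinates of $z^\ell$ are the *gates* of layer $\ell$. For a square circuit, $\Psi$ is a form of degree $2^D$. It is *positive definite* if $\Psi>0$ off the origin. A *regular zero* is a point where $\Psi=0$ and $\nabla\Psi\neq0$.

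A *$\rho$-program* is a list of terms beginning with $a_0=1$ and $a_j=\rho(\varepsilon_j)/\sum_i\rho(\varepsilon_i)$ for $1\le j\le k$. Each later term is a sum or difference of two earlier terms, or $\rho$ of one. Its *value* $q(\varepsilon)$, for $\varepsilon\ne0$, is the last term. Note that $(a_1,\dots,a_k)$ ranges over the unit simplex.

**Lemma 3.2.** *A $\rho$-program can be converted in polynomial time into a $\rho$-circuit with $\Psi=Uq$. For squares, $U$ is a positive definite form. For absolute values, $U\ge\|\varepsilon\|$, provided that an integer bound $H$ on all $|a_i|$ is supplied in unary.*

**Proof.** For squares put $H=1$. Suppose that $Ua_0,\dots,Ua_n$ are integer combinations of the entries of $\rho(z^\ell)$, with coefficients at most $4$ in absolute value. Initially this holds with $U=\sum_j\rho(\varepsilon_j)$. Let the next layer consist of all $Ua_i$ and $U(Ha_0\pm a_i)$. With $U'=\rho(2U)$,

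$$U'a_i=\rho(U(H+a_i))-\rho(U(H-a_i)),\qquad U'\rho(a_i)=\rho(2)\rho(Ua_i).$$

Hence the supposition holds for $U'a_0,\dots,U'a_{n+1}$. A final layer outputs the last term. $\square$

We next encode MAX-CUT, which is NP-complete (Garey et al., 1976), in two parameters. Similar uses of Chebyshev polynomials and tent maps appear in Perrucci and Sabia (2007) and Telgarsky (2016).

**Lemma 3.3.** *Let a graph with $n'$ edges and an integer $1\le K\le n'$ be given. For either $\rho$, one can construct in polynomial time a program with $k=2$, polynomially bounded terms and $\max q>0$, such that $\min q\le-1$ if some cut has at least $K$ edges, and $\min q\ge1$ otherwise.*

**Proof.** Let $\chi(u)=1-2\rho(u)$. The interval $[-1,1]$ splits into $2^m$ intervals of length at most $4\cdot2^{-m}$, each mapped onto $[-1,1]$ by the iterate $\chi^m$. For absolute values this is immediate. For squares it follows from $\chi(-\cos\theta)=-\cos2\theta$.

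Choose the least $m$ with $4\cdot2^{-m}\le1/(16n')$. Assign to the vertices the terms $X_1=a_1-a_2$ and $X_{i+1}=\chi^m(X_i)$, and put

$$q=\rho(2)(2K-1)-2\sum_{\text{edges }ij}\rho(X_i-X_j).$$

If $X_1=-1$, all $X_i$ equal $-1$ and $q>0$. The sum is convex in $X$, so its maximum over the cube is $\rho(2)$ times the size of a largest cut. Thus $q\ge\rho(2)\ge2$ if all cuts have fewer than $K$ edges.

Otherwise, choose preimages backward from the last vertex so that each $X_i$ is within $1/(16n')$ of its sign in a largest cut. Since $\rho$ is 4-Lipschitz on $[-2,2]$, the sum is then at least $\rho(2)K-1/2$, and $q\le-1$. $\square$

**Lemma 3.4.** *Given a square program with $k\ge2$ and $\max q>0$, one can construct in polynomial time a square circuit whose output is positive definite if $\min q>0$, and has a regular zero otherwise.*

**Proof.** The function $q$ is smooth and semialgebraic on $\mathbb R^k\setminus\{0\}$, so by Sard's theorem it has finitely many critical values. They are defined by an existential formula of polynomial length, with a variable for each term and each partial derivative of a term. By F2, all positive critical values exceed $1/\Theta$, where $\Theta=2^{2^\nu}$ and $\nu$ is polynomially bounded.

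Extend the program to compute $\Theta$ and then

$$\tilde q=(\Theta+q)^2-(\Theta-q)^2-1=4\Theta q-1.$$

Both $\min q$ and $\max q$ are critical values. If $\min q>0$, then $\tilde q>0$ everywhere. Otherwise, by connectedness, $q$ attains the value $1/(4\Theta)$, which is not critical. Apply Lemma 3.2 to $\tilde q$. $\square$

## 4. Differentiability of equilibrium arc-flow functions

### 4.1. Networks that evaluate circuits

Fix a nonlinear congestion function $\varphi$, and consider a square circuit whose matrix entries are at most $J\ge1$ in absolute value. From each gate $j$ of layer $\ell-1$ to each gate $i$ of layer $\ell$ draw $2J$ *wires*. Give $J+(M_\ell)_{ij}$ of them the sign $\sigma=+1$, and the rest $\sigma=-1$. All gates of layer $\ell$ then have the same number $d'_\ell$ of outgoing wires and $d''_\ell$ of incoming wires.

The network has levels $0,\dots,4$, with origin $s$ on level 0 and destination $s^*$ on level 4. It has a reflection $v\mapsto v^*$ that reverses the levels. *With every node and arc $(v,v')$ listed below we also include its mirror image, which for the arc is $(v'^*,v^*)$.*

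- **Gate $i$** has two nodes $v_i^+$ and $v_i^-=(v_i^+)^*$ on level 2.
- **A wire $e$** from $j$ to $i$ with sign $\sigma$ has a node $u_e$ on level 1. There are three arcs from $s$ to $u_e$, and arcs from $u_e$ to $v_j^+$, $v_j^-$ and $v_i^\sigma$. There is also a two-arc path from $s$ to $v_i^{-\sigma}$ through a new node.
- **Input $j$** has a node $u_j$ on level 1 and a node $n_j=n_j^*$ on level 2. There are two arcs from $s$ to $u_j$, and arcs from $u_j$ to $v_j^+$ and $n_j$. There is also a two-arc path from $s$ to $v_j^-$ through a new node. The toll $\varepsilon_j$ is placed on $(u_j,n_j)$ only.

Call these arcs *ordinary*. At every node other than $s$ and $s^*$, equally many ordinary arcs enter and leave. Let the demand be the number of arcs leaving $s$. Finally add one *bridge* $b=(v_o^-,v_o^+)$, where $o$ is the output gate. The network is acyclic.

Every arc has cost $t_a+\varphi(f_a)$. Put $t_b=1$. For ordinary arcs put $t_a=3$ on those entering $v_o^+$, $t_a=1$ on those leaving $v_o^+$, and $t_a=2$ otherwise. Write potentials as

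$$\pi(v)=(2+\varphi(1)+\tau)\,\mathrm{level}(v)+\mathbf 1[v=v_o^+]+p(v),\qquad p(s)=p(s^*)=0. \tag{3}$$

Taking $\tau=0$ and $p=0$ shows that $f(0)$ equals $1$ on ordinary arcs and $0$ on $b$. All paths have minimum cost, so C2 fails.

For the analysis, split each toll equally between $(u_j,n_j)$ and $(n_j,u_j^*)$. This changes no path cost. With $F(u)=\varphi^{-1}(\varphi(1)+u)$, equality in (1) on an ordinary arc $a=(v,v')$ reads

$$f_a=F\big(\tau+p(v')-p(v)-\mathrm{toll}_a\big). \tag{4}$$

We first treat $\tau$ as a free parameter.

**Lemma 4.1.** *Give the bridge zero flow. For small $(\tau,\varepsilon)$, conservation of the flows (4) at all nodes other than $s,s^*$ has a unique small solution $p$, which is analytic. There is an analytic $\lambda(\tau)>0$ such that, uniformly in $\tau$,*

$$p(v_o^-)-p(v_o^+)=\lambda(\tau)\Psi(\varepsilon)+O(\|\varepsilon\|^{2^D+1}). \tag{5}$$

**Proof.** Lemma 2.1 gives the first statement. Since the nodes are balanced, $p=0$ when $\varepsilon=0$, for every small $\tau$. Thus $p=O(\|\varepsilon\|)$. All implied constants may depend on the network.

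The function $v\mapsto-p(v^*)$ solves the same equations, so $p(v^*)=-p(v)$. Write $x_i=p(v_i^+)$, $y_e=p(u_e)$ and $y_j=p(u_j)$. Put

$$g(u)=\frac{F(\tau+u)-F(\tau)}{F'(\tau)}=u+\kappa u^2+O(|u|^3).$$

Here $\kappa=\kappa(\tau)<0$, because $\varphi''(1)>0$. At the middle node of each auxiliary two-arc path, $p$ is the average of its values at the ends. Conservation at $u_e$, $u_j$ and $v_i^+$ therefore gives

$$3g(y_e)=g(x_j-y_e)+g(-x_j-y_e)+g(\sigma_ex_i-y_e), \tag{6}$$

$$2g(y_j)=g(x_j-y_j)+g(-y_j-\varepsilon_j/2), \tag{7}$$

$$\sum_{e\text{ from }i}\big[g(x_i-y_e)-g(-x_i-y_e)\big]+\sum_{e\text{ into }i}\sigma_e\big[g(\sigma_ex_i-y_e)-g(-\sigma_ex_i/2)\big]=0. \tag{8}$$

For a gate of layer 0, its input counts in (8) as one incoming wire of positive sign.

By the mean value theorem, each term in the first sum of (8) is $2x_i(1+O(\|\varepsilon\|))$. Thus later layers act back on gate $i$ only through a factor multiplying $x_i$.

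In layer 0, (7) and (8) give $4y_j=x_j-\varepsilon_j/2$ and $(2d_0'+\frac32)x_j=y_j$, up to $O(\|\varepsilon\|^2)$. Writing $x^\ell$ for the vector of the $x_i$ in layer $\ell$, we obtain

$$x^0=-\frac{\varepsilon}{16d_0'+10}+O(\|\varepsilon\|^2). \tag{9}$$

Let $m_\ell$ be the largest of the $|x_i|$ in layer $\ell$ and the $|y_e|$ on wires into that layer. For $\ell\ge1$ put $\Gamma_\ell=\|\varepsilon\|(m_\ell+m_{\ell-1}^2)$. The terms of (6) linear in $x_j$ cancel, so (6) and (8) yield

$$6y_e=\sigma_ex_i+2\kappa x_j^2+O(\Gamma_\ell),\qquad \big(2d'_\ell+\tfrac32d''_\ell\big)x_i=\sum_{e\text{ into }i}\sigma_ey_e+O(\Gamma_\ell).$$

The signs of the wires from $j$ to $i$ sum to $2(M_\ell)_{ij}$. Eliminating the $y_e$ gives

$$x^\ell=\frac{\kappa}{3d'_\ell+2d''_\ell}\,M_\ell\,\rho(x^{\ell-1})+O(\Gamma_\ell). \tag{10}$$

These equations imply $m_\ell\le C(m_{\ell-1}^2+\|\varepsilon\|m_\ell)$, and hence $m_\ell=O(m_{\ell-1}^2)$ for small $\varepsilon$. Thus $m_\ell=O(\|\varepsilon\|^{2^\ell})$ and $\Gamma_\ell=O(\|\varepsilon\|^{2^\ell+1})$. Induction using (9) and (10) shows that

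$$x^\ell=-\lambda_\ell(\tau)z^\ell(\varepsilon)+O(\|\varepsilon\|^{2^\ell+1})$$

with $\lambda_\ell>0$ analytic. The left side of (5) is $-2x^D$. $\square$

There is a *demand version* of this network. Remove the tolls, and add for each input a second path $u_j\to n_j'\to u_j^*$. Make $(u_j,u_j^*)$ an origin–destination pair with demand $1+\varepsilon_j$, and add $\varepsilon_0$ to the demand of $(s,s^*)$. Again $f(0)=1$ on all ordinary arcs. With $\eta_j=(1+\varepsilon_j-F(\tau))/F'(\tau)$, equation (7) becomes

$$2g(y_j)+\eta_j=g(x_j-y_j)+2g(-y_j).$$

Now $p=0$ when $\eta=0$, and (9) becomes $x^0=-2\eta/(20d_0'+13)+O(\|\eta\|^2)$. The reflection symmetry and equations (6) and (8) are unchanged. Hence Lemma 4.1 holds with parameters $(\tau,\eta)$ in place of $(\tau,\varepsilon)$.

**Theorem 4.1 [Realization Theorem].** *Fix a nonlinear congestion function $\varphi$. From a square circuit with $k$ inputs and depth $D$ one can construct in polynomial time a toll system with one origin–destination pair and $k$ tolls, and a demand system with $k+1$ pairs. Both are acyclic, have costs $t_a+\varphi(f_a)$ with $t_a\in\{1,2,3\}$, and have $f_a(0)=1$ except on one unused arc $b$. In both:*

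1. *$f$ differs from an analytic function by $O(\|\varepsilon\|^{2^D})$, and so is differentiable at $0$;*
2. *if $\Psi$ is positive definite, then near $0$ the function $f$ is analytic and $f_b=0$;*
3. *if $\Psi$ has a regular zero, then $f_b$ is nondifferentiable at points arbitrarily close to $0$.*

**Proof.** Prescribe a small bridge flow $\beta$. Apply Lemma 2.1 to the ordinary arcs, with $S=\{s\}$ and the net inflows required by $\beta$ and the demands. This gives flows and a potential $\pi$, analytic in $(\varepsilon,\beta)$. Put

$$R(\varepsilon,\beta)=1+\varphi(\beta)-\pi(v_o^+)+\pi(v_o^-),\qquad R_0(\varepsilon)=R(\varepsilon,0).$$

Then $R(0,0)=0$ and $\partial_\beta R(0,0)=\varphi'(0)+\varphi'(1)r_b>0$. Here $r_b$ is the effective resistance between the ends of $b$ when the ordinary arcs are unit resistors. For small $\varepsilon$ there is therefore a small $\beta\ge0$ with $R\ge0$ and $\beta R=0$.

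The resulting flow is feasible. In the demand version, assign half the demand of $(u_j,u_j^*)$ to each of its two paths; the remainder is a nonnegative flow from $s$ to $s^*$. The single potential $\pi$ then verifies (1) for all pairs. Hence $\beta=f_b(\varepsilon)$, and for some $C>0$,

$$C^{-1}\max(0,-R_0)\le f_b\le C\max(0,-R_0). \tag{11}$$

Consider the toll system. At $\beta=0$, the quantity $\tau$ in (3) is analytic in $\varepsilon$ and vanishes at $0$. By Lemma 4.1,

$$R_0(\varepsilon)=\lambda(0)\Psi(\varepsilon)+O(\|\varepsilon\|^{2^D+1}).$$

With (11) this proves 1 and 2.

For 3, note that $u^{-2^D}R_0(u\,\cdot)$ converges to $\lambda(0)\Psi$ as $u\downarrow0$, uniformly on compact sets together with its first derivatives. A regular zero of $\Psi$ therefore yields points $\bar\varepsilon$ arbitrarily near $0$ with $R_0(\bar\varepsilon)=0$ and $\nabla R_0(\bar\varepsilon)\ne0$. At such a point $f_b$ attains its minimum $0$, so its gradient, if it existed, would vanish. This contradicts the lower bound in (11).

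In the demand system with $\beta=0$, the demands determine $(\tau,\eta)$ analytically, and conversely, by Lemma 2.1 with $S=\{s\}$ and $S=\{s,s^*\}$. Thus $(\tau,\eta)$ are local analytic coordinates, and

$$R_0=\lambda(\tau)\Psi(\eta)+O(\|\eta\|^{2^D+1})$$

uniformly in $\tau$. Statements 1 and 2 follow as before, and 3 follows by working on the slice $\tau=0$. $\square$

**Corollary 4.1.** *For each nonlinear $\varphi$ and $D\ge2$ there is such a toll system, with two tolls and $O(D)$ arcs, in which (S) fails although $f$ differs from an analytic function by $O(\|\varepsilon\|^{2^D})$.*

**Proof.** Take $z^1=(2\varepsilon_1^2,\,2\varepsilon_2^2,\,\varepsilon_1^2+\varepsilon_2^2)$. Apply $D-2$ times the map

$$z\mapsto(4z_3^2+z_1^2-z_2^2,\ \ 4z_3^2-z_1^2+z_2^2,\ \ 4z_3^2),$$

and output $z_1^2-z_2^2$. Each intermediate layer has the form $U(1+a,1-a,1)$, with $U$ positive definite and $a=(\varepsilon_1^2-\varepsilon_2^2)/(\varepsilon_1^2+\varepsilon_2^2)$. The output $4U^2a$ has a regular zero at $(1,1)$. $\square$

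Thus, with no complexity assumption, the kinks can be invisible in the expansion of $f$ at $0$ up to an order exponential in the number of arcs.

### 4.2. Nonlinear costs

**Theorem 4.2 [Completeness Theorem].** *Deciding (S) for polynomial perturbation systems is $\forall\mathbb R$-complete. For every fixed nonlinear congestion function it is $\forall\mathbb R$-hard on the toll systems of Theorem 4.1, and also on its demand systems. It is coNP-hard on those toll systems with two tolls, and on those demand systems with three origin–destination pairs.*

**Proof.** Membership is Lemma 3.1. Given an instance of F1, name the initial terms $a_1,\dots,a_k$ of a square program $X_0$ and $X_i,Y_i,Z_i$ for $1\le i\le n$. Replace the given equations by

$$X_i=X_0,\qquad X_i+X_j=X_l,\qquad (X_i+X_j)^2-(X_i-X_j)^2=4X_0^2,$$

respectively. Add, for every $i$,

$$2X_i=X_0+Y_i,\qquad X_i+Z_i=2X_0. \tag{12}$$

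Let $q$ be the sum of the squared residuals. On the simplex, (12) forces $X_0>0$ and $X_i/X_0\in[1/2,2]$. Conversely, each solution of the instance scales to a zero of $q$. So $\min q>0$ iff the instance has no solution. Also $q>0$ at the vertex $X_0=1$. By Lemma 3.4 and Theorem 4.1, we obtain systems that satisfy (S) iff the instance has no solution.

Starting instead from Lemma 3.3 gives $k=2$, and (S) then holds iff every cut has fewer than $K$ edges. $\square$

Hence any sufficient condition for (S) that is testable in polynomial time must miss some systems with analytic arc flows, unless $\mathrm P=\exists\mathbb R$. Allowing polynomial-size certificates does not help, unless NP = coNP.

The toll construction works equally with any strictly increasing polynomial bridge cost, provided the ordinary free-flow times are $t-\gamma$, $t$, $t+\gamma$, where $\gamma$ is the cost of the empty bridge. This has two consequences.

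First, C2 can be made the only hypothesis of the Differentiation Theorem that fails. If $\varphi'(0)>0$, C4 already holds. Otherwise add a second origin–destination pair, with fixed unit demand, joining the ends of $b$. Its only path is $b$, so we take $\gamma=1+\varphi(1)$ and $t=2\gamma$. Every arc now carries one unit, and C4 holds.

Second, hardness for tolls persists when *every arc has the standard BPR cost* $1+0.15f^4$. Sixteen parallel pairs of such arcs, placed in series, act as one arc of cost $16+0.15f^4$. Two elements in series, each a single arc or such a chain, give congestion function $0.3f^4$ with free-flow time $2$, $17$ or $32$. Take fifteen arcs in series as the bridge, and put each toll on the single arc of its element.

Instances differentiable at $0$ need two parameters to be hard. A semialgebraic function of one variable has a continuous monotone derivative on each side of $0$, sufficiently near $0$. By the mean value theorem, differentiability at $0$ then implies (S). We leave open the exact complexity for two parameters, which lies between coNP and $\forall\mathbb R$.

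### 4.3. Affine costs

A *response* is a rational linear combination of the arc flows $f_a(\varepsilon)$ and the minimum costs $c_w(\varepsilon)$. Part 1 of the next lemma is an algorithmic counterpart of the known pointwise criteria (Kyparisis, 1990; Patriksson, 2004).

**Lemma 4.2.** *For affine systems:*

1. *(S) is decidable in polynomial time;*
2. *differentiability of a given response at $0$ is in coNP, and is decidable in polynomial time if $k=1$.*

**Proof.** Equilibria at rational $\varepsilon$ are computable exactly in polynomial time by convex quadratic programming (Kozlov et al., 1980).

For each $(a,w)$, impose in (1) either $x_a^w=0$ or equality. Each choice gives a linear system in $(\varepsilon,x,\pi)$ of polynomial size. By uniqueness, all responses are affine on its projection to the cube $\|\varepsilon\|\le r_0$. Standard size bounds (Schrijver, 1986, Chapter 10) give a rational $r>0$, computable in polynomial time, such that each projection meeting the cube $\|\varepsilon\|\le r$ contains $0$. Its intersection with this cube has vertices of polynomial size.

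The change in a response is therefore positively homogeneous on this cube. The response is differentiable at $0$ iff it agrees there with its affine interpolant through $0,re_1,\dots,re_k$. Any failure occurs at a vertex of a piece, and for $k=1$ it occurs at $-r$. This proves 2.

For 1, we show that (S) is equivalent to

$$f(re_j)+f(-re_j)=2f(0)\qquad(1\le j\le k). \tag{13}$$

Necessity is clear. For sufficiency, homogeneity allows us to shrink $r$. Let $P^+$ be the set of paths used in some equilibrium at $0$, and let $h^0$ be an equilibrium path flow positive on all of them. By Hoffman's (1952) bound, the nonempty sets $\{h\ge0:Mh=y\}$, for fixed $M$, vary in a Lipschitz manner with $y$. So for small $\varepsilon$ some equilibrium path flow is near $h^0$, and all paths in $P^+$ have minimum cost.

Let $h^{j\pm}$ be equilibria at $\pm re_j$. By (13) their average is an equilibrium at $0$, so both are supported in $P^+$. Since costs are jointly affine in $(f,\varepsilon)$, every convex combination of these $2k$ flows is an equilibrium for the corresponding parameter. With (13), this makes $f$ affine near $0$. $\square$

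For hardness we use unused arcs as rectifiers. The analogy between resistor–diode networks and rectified neural networks is developed, with amplifiers, by Scellier and Mishra (2025). Here unit slopes suffice, because long attenuating paths suppress the feedback.

**Theorem 4.3 [Two-Toll Theorem].** *For affine systems, differentiability at $0$ of a given arc flow is coNP-complete, and so is that of a given minimum cost $c_w$. Hardness holds for acyclic toll systems with one origin–destination pair, two tolls, costs $t_a+f_a$, and polynomially bounded integer data.*

**Proof.** Membership is Lemma 4.2. Lemmas 3.2 and 3.3 give an absolute-value circuit with two inputs such that

$$\begin{aligned}&\Psi(\varepsilon)\ge\|\varepsilon\|\ \text{ for all }\varepsilon&&\text{if every cut has fewer than }K\text{ edges},\\&\Psi(\varepsilon)\le-\|\varepsilon\|\ \text{ for some }\varepsilon\neq0&&\text{otherwise.}\end{aligned} \tag{14}$$

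*Construction.* Define

$$V_1=\begin{bmatrix}I\\-I\end{bmatrix},\qquad V_{\ell+1}=\begin{bmatrix}M_\ell&M_\ell\\-M_\ell&-M_\ell\end{bmatrix}\ (1\le\ell<D),\qquad V_{D+1}=[\,M_D\ \ M_D\,].$$

Take two *cells* in layer 0, and one cell in layer $\ell$ for each row of $V_\ell$. Each cell $i$ has nodes $v_i^\pm$. Draw signed wires between consecutive layers as in Section 4.1, using the matrices $V_\ell$. The *cross arcs* are as follows.

- A wire from $j$ to $i$ with sign $\sigma$ gives an undirected path from $v_j^+$ to $v_i^\sigma$, and a twin from $v_j^-$ to $v_i^{-\sigma}$. Each has $m$ new interior nodes, where $m$ is chosen below.
- Cell $j$ of layer 0 has an arc $(v_j^-,v_j^+)$ with toll $\varepsilon_j$.
- Each cell $i$ of layers $1,\dots,D$ has a *rectifier* arc $(v_i^+,v_i^-)$.

The toll arcs and rectifiers form a matching, so the nodes can be numbered $1,\dots,n$ with all these arcs pointing forward. Orient the other edges forward too. Add an origin $s$ and a destination $s^*$, numbered $0$ and $n+1$, and arcs $(s,v)$ and $(v,s^*)$ for each of the $n$ inner nodes $v$. Finally add another arc $b=(s,v_o^-)$, where $o$ is the last cell.

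Give $b$ and the rectifiers flow 0, and the other cross arcs flow 1. Give $(s,v)$ one unit more than the cross flow leaving $v$, and $(v,s^*)$ one unit more than the cross flow entering $v$. Let the demand be the total flow out of $s$. Let $L$ be the largest arc flow plus one, and put $t_a=L(j-i)-f_a(0)>0$ for $a=(i,j)$. The potential $\pi(i)=Li$ gives equality in (1) on all arcs.

For small $\varepsilon$, let $p$ be the change in potential. By (1), the flow on $a=(i,j)$ changes by

$$p(j)-p(i)-\mathrm{toll}_a\ \text{ if }f_a(0)>0,\qquad \max(0,p(j)-p(i))\ \text{ if }f_a(0)=0. \tag{15}$$

These changes are conserved at every node. Conversely, any solution of these positively homogeneous equations gives an equilibrium after scaling down. Hence the solution is unique up to a constant in $p$, and is positively homogeneous in $\varepsilon$. The same holds with $b$ deleted.

*The network without $b$.* Conservation at $s$ and $s^*$ shows that $p(s)$ and $p(s^*)$ both equal the mean of $p$ over the inner nodes. Normalize this mean to $0$. Exchanging twin paths, exchanging $v_i^+$ with $v_i^-$, and negating $p$ preserves the equations. Hence $p(v_i^\pm)=\pm x_i$.

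At the interior nodes of a wire path, $4p_i=p_{i-1}+p_{i+1}$. Let $\omega_0=0$, $\omega_1=1$ and $\omega_{i+1}=4\omega_i-\omega_{i-1}\ge3\omega_i$. Solving the recurrence gives

$$p_0-p_1=\mu p_0-\delta p_{m+1},\qquad \mu=1-\frac{\omega_m}{\omega_{m+1}}\in(0,1),\qquad 0<\delta=\frac1{\omega_{m+1}}\le3^{-m}.$$

Put $\xi^\ell=x^\ell/(2\delta)^\ell$. Conservation at the nodes $v_i^+$ becomes

$$g_\ell(\xi^\ell)=V_\ell\xi^{\ell-1}+4\delta^2V_{\ell+1}^{\mathsf T}\xi^{\ell+1}. \tag{16}$$

The first term on the right is read as $\varepsilon$ for $\ell=0$, and the last is absent for $\ell=D+1$. Here $g_\ell(u)=\gamma_\ell u+2\min(u,0)$ for $1\le\ell\le D$, and $g_\ell(u)=\gamma_\ell u$ otherwise. The constant $\gamma_\ell$ is $2$ plus $\mu$ times the number of wires at a cell of layer $\ell$, with a further $2$ added for $\ell=0$.

Let $\hat\xi$ solve (16) with the last term omitted. For $1\le\ell\le D$,

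$$g_\ell^{-1}(u)+g_\ell^{-1}(-u)=\frac{2|u|}{\gamma_\ell(\gamma_\ell+2)}.$$

Therefore

$$\hat\xi^{D+1}=\lambda\Psi(\varepsilon),\qquad \lambda=\frac1{\gamma_0\gamma_{D+1}}\prod_{\ell=1}^D\frac2{\gamma_\ell(\gamma_\ell+2)}.$$

Choose a polynomially bounded $\Lambda\geq2$, independent of $m$, that bounds all $\gamma_\ell+2$, $\|V_\ell\|$ and $\|V_\ell^{\mathsf T}\|$. Then $\lambda\ge\Lambda^{-2D-2}$. Put $X=\max_\ell\|\xi^\ell\|$. Since each $g_\ell^{-1}$ is 1-Lipschitz and fixes $0$, induction gives

$$\|\hat\xi^\ell\|\le\Lambda^{D+1}\|\varepsilon\|,\qquad \|\xi^\ell-\hat\xi^\ell\|\le4\delta^2\Lambda^{D+3}X.$$

Take the least $m$ with $9^m\ge16\Lambda^{4D+6}$, which is polynomially bounded. Then $X\le2\Lambda^{D+1}\|\varepsilon\|$, and

$$|\xi^{D+1}-\lambda\Psi(\varepsilon)|\le8\delta^2\Lambda^{2D+4}\|\varepsilon\|\le\tfrac12\lambda\|\varepsilon\|.$$

By (14), $x_o\ge0$ for all $\varepsilon$ iff every cut has fewer than $K$ edges.

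*Restoring $b$.* By (15) and uniqueness, $f_b(\varepsilon)=0$ iff the solution just found has $x_o\ge0$. Near $0$ the function $f_b$ is nonnegative and positively homogeneous, so it is differentiable at $0$ iff it vanishes near $0$. This happens iff every cut has fewer than $K$ edges.

Finally, conservation at the origin and destination now reads

$$f_b+\sum_v\big(p(v)-p(s)\big)=0,\qquad\sum_v\big(p(s^*)-p(v)\big)=0.$$

Adding gives $c_w(\varepsilon)=c_w(0)-f_b(\varepsilon)/n$, so the same equivalence holds for $c_w$. $\square$

In these systems, total travel time is $T_wc_w(\varepsilon)$ minus the toll revenue. The revenue is differentiable at $0$ because $f$ is continuous. Hence the hardness extends to total travel time, the usual objective in toll design.

## 5. Numerical example

Take $\varphi(f)=f^4$ and the two circuits $\Psi_\pm=\varepsilon_1^2\pm\varepsilon_2^2$, with $J=1$. Each network of Section 4.1 has four wires, 89 arcs and demand 22. The two networks differ only in the signs of two wires.

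At $\tau=0$ we have $F'(0)=1/4$ and $\kappa=-3/8$. Also $d_0'=2$, $d_1'=0$ and $d_1''=4$. To leading order, (9) and (10) give

$$x_j=-\frac{\varepsilon_j}{42},\qquad x_o=-\frac3{64}(x_1^2\pm x_2^2),\qquad R_0=\frac{\varepsilon_1^2\pm\varepsilon_2^2}{18816}.$$

At $\varepsilon=0$, a bridge flow $\beta$ gives $\frac14\cdot\frac{16}3x_o+\beta=0$ to first order. Hence $\partial_\beta R(0,0)=3/2$.

For $\Psi_+$ the bridge stays empty and all flows are analytic near $0$. For $\Psi_-$,

$$f_b(\varepsilon)=\frac{\max(0,\varepsilon_2^2-\varepsilon_1^2)}{28224}+O(\|\varepsilon\|^3),$$

and there are kinks along curves tangent to the lines $\varepsilon_2=\pm\varepsilon_1$. In both networks C2 fails because of one arc, $f$ is differentiable at $0$, and $\nabla f_b(0)=0$. Only the first satisfies the conclusion of the Differentiation Theorem.

## 6. Further reading

Robinson (2006), Josefsson and Patriksson (2007) and Lu (2008) treat the sensitivity of traffic equilibria without positivity.
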